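# ON THE SCOPE OF THE ROBBINS-MONRO METHOD WITH TIME VARYING OBSERVATIONS: ESTIMABLE PARAMETERS, RATES AND EFFICIENCY

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

Let $Z_1,Z_2,\dots$ be independent random elements of a measurable space $S$, with a common unknown law $P$ in a family $\mathcal P$. Suppose that a real parameter $\theta(P)$ is to be estimated by the recurrence relation

$$X_1=0,\qquad X_{n+1}=X_n-a_nf_n(X_n,Z_n), \tag{1.1}$$

which retains nothing of the past except the current estimate. In the method of Robbins and Monro [14], $f_n=f$ and $\theta(P)$ is the root of $\mathrm Ef(x,Z_1)=0$. Watanabe [17] allowed the observation $f_n$ to vary with time, in order to reach targets for which no unbiased observation is available. He gave sufficient conditions for convergence and bounds on its rate. We ask which parameters can be reached in this way, and how fast.

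The classical hypotheses impose a severe restriction. Put $M_n(x;P)=\mathrm E_Pf_n(x,Z_1)$. Theorem 3.3 of [17] requires $M_n(x;P)$ to have the sign of $x-\theta(P)$ outside a shrinking neighbourhood of $\theta(P)$. Since $M_n$ is affine in $P$, this forces $\theta$ to be monotone along every segment of mixtures in $\mathcal P$. This is the obstruction of Osband [12], see also [7], and it already excludes the variance. Such parameters are usually treated by carrying auxiliary estimates [1], [16].

We show that time variation alone removes the obstruction, and we determine the price. Throughout, $0<a_n\le1$ and $\sum a_n=\infty$. We call (1.1) an *RM procedure* if the $f_n$ are measurable, do not depend on $P$, and satisfy

$$|f_n(x,z)|\le1,\qquad |f_n(x,z)-f_n(x',z)|\le|x-x'|. \tag{1.2}$$

Without some such condition the whole sample could be written into the digits of $X_n$ and read back at no cost. Our results are as follows.

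**Estimable parameters.** For any such gains, $\theta$ is the almost sure limit of an RM procedure if and only if it has a consistent estimator based on finitely grouped data (Theorem 3.1).

**Rates.** Suppose that $\theta$ is smooth in the sense of Assumption I and is not monotone along some segment of mixtures. Under the regularity conditions on $a_n$ and $r_n$ in Theorem 3.2, which include $r_n\ge n^{-\alpha}$ for some $\alpha<1/2$, the rate $r_n$ is attainable if and only if

$$\sum a_nr_n=\infty. \tag{1.3}$$

**Efficiency.** Suppose in addition that $\theta$ has an influence function in the sense of Assumption II, and that the gains are nonincreasing and regularly varying. If $\sum a_n/\sqrt n<\infty$, no RM procedure is $\sqrt n$-consistent. If $\sum a_n/\sqrt n=\infty$, some RM procedure is asymptotically linear with that influence function (Corollary 3.4.1). The second case is compatible with $\sum a_n^2<\infty$, and the nuisance parameter may be infinite dimensional.

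The closest earlier results known to us are these. Cover [3] and Wagner [15] showed that time varying rules with finite memory can test hypotheses and estimate a mean. Efficient recursive estimators, such as those of Fabian [5], carry an estimate of the full parameter. Frongillo and Kash [6] study how many auxiliary quantities overcome Osband's obstruction. For the cost of recursion or limited memory in curve estimation see [11] and [13]. Consistent estimability without any restriction on memory was characterized by Le Cam and Schwartz [9].

Our construction uses the up-and-down walk of Dixon and Mood [4] and Le Cam's one-step correction of a discretized estimate [8]. It also uses the device of computing and then undoing a computation [2], and is related in spirit to ensemble control [10]. The procedures exploit the fine position of $X_n$, and (1.2) charges a definite amount of gain for doing so. They are intended to determine the limits of the method, and are not proposed for numerical use.

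Section 2 contains three lemmas. Section 3 treats real parameters, Section 4 parameters in a Hilbert space, and Section 5 gives applications.

## § 2. Preliminaries.

We write $Pg=\int g\,dP$. The gains may always be lowered, by multiplying $f_n$ by a number in $[0,1]$. At times not used in a construction we put $f_n=0$.

A *block* is a finite interval of times, and its *gain* is the sum of the $a_n$ over it. A *program* is a choice of functions $f_n$ satisfying (1.2) on a block. Its *outcome* is the random map from the initial to the final state. Every outcome is nondecreasing, because $a_n\le1$.

A *unit program* has $f_n(x,z)=0$ for $|x|\ge1$. It is *placed* on an interval $[y-\delta,y+\delta]$, where $\delta\le1$, by using $\delta f_n((x-y)/\delta,z)$. Unit programs placed on non-overlapping intervals can be run simultaneously. The result satisfies (1.2), and no point leaves its interval. Maps of $[-1,1]$ are extended by the identity, and $\|\cdot\|_\infty$ is the supremum norm.

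**LEMMA 1.** (1) *Let $F$ be an increasing bijection of $[-1,1]$ with difference quotients in $[1/K,K]$, where $K\ge2$. On every block of gain at least $2\log_2K+4$ there is a unit program with outcome $F$.*

(2) *Let $h:S\to[-1/4,1/4]$ be measurable. On every block of gain $A\ge1$ there is a unit program whose outcome is $x+\bar h$ for $|x|\le1/2$, where $\bar h=A^{-1}\sum a_nh(Z_n)$. If $a_n\le\bar a$ on the block, then*

$$\Pr[\,|\bar h-Ph|>\tau\,]\le2\exp(-\tau^2A/\bar a). \tag{2.1}$$

PROOF. (1) Put $F_s=(1-s)\,\mathrm{id}+sF$ and $\mu(s)=\max\{1/K,\min(s,1-s)\}$. Start from $s=0$. At time $n$ pass from $s$ to $s'=\min\{1,s+a_n\mu(s)\}$, and put

$$f_n=(\mathrm{id}-F_{s'}\circ F_s^{-1})/a_n .$$

A difference quotient of $f_n$ has modulus at most $\mu(s)|q-1|/(1-s+sq)$ for some $q\in[1/K,K]$. The quotient $|q-1|/(1-s+sq)$ is at most $\min(K,1/s)$ if $q\ge1$, and at most $\min(K,1/(1-s))$ if $q\le1$. Hence $f_n$ is 1-Lipschitz. As it vanishes at $\pm1$, it satisfies (1.2).

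Each of the ranges $s<1/K$ and $s\ge1-1/K$ is crossed with gain at most 2. In between, $s$ is multiplied by $1+a_n\ge2^{a_n}$ until it reaches $1/2$, and then $1-s$ is multiplied by $1-a_n\le2^{-a_n}$. These two stages need gain at most $\log_2K$ each.

(2) Take $f_n(x,z)=-A^{-1}h(z)\min\{1,4(1-|x|)_+\}$. The bound (2.1) follows from Hoeffding's inequality. ∎

The next lemma allows the procedure to choose among many programs according to the value of $Pg$, while nearly preserving its state.

Let $g:S\to[0,1/4]^d$ be measurable, $p=Pg$, $0<\varepsilon\le1/2$ and $0<6\eta\le b\le1/8$. Fix a grid with nodes $o+b\mathbb Z$. Let $\mathcal C$ be the set of $c\in[-1,1]^d$ whose coordinates are midpoints between consecutive nodes. The grid is *good* if every coordinate of $p$ is at distance at least $3\eta$ from the nodes.

A *sampling block* is a block of gain at least 1 on which Lemma 1(2) is applied to a multiple of one coordinate of $g$. It is *successful* if the weighted mean of that coordinate is within $\varepsilon\eta$ of its expectation.

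**LEMMA 2.** *Let unit programs with outcomes $\Phi_c$, $c\in\mathcal C$, be given on one block. By adjoining $4d$ sampling blocks and $4d$ blocks of gain at least $2\log_2(1/(\varepsilon\eta))+4$, one obtains a unit program, not depending on $P$, whose outcome $\Phi$ has the following properties when the sampling blocks are successful.*

(1) *If the grid is good and $c$ is the point of $\mathcal C$ nearest to $p$, then*

$$\|\Phi-\Psi\|_\infty\le\|\Phi_c-\Psi\|_\infty+15d\varepsilon$$

*for every 3-Lipschitz map $\Psi$ which is the identity outside $(-1,1)$.*

(2) *For any grid and any $\alpha\ge0$, if $\Phi_c\ge\mathrm{id}-\alpha$ whenever $|c-p|_\infty\le2b$, then $\Phi\ge\mathrm{id}-\alpha-5d\varepsilon$. The symmetric upper bound also holds.*

PROOF. It suffices to treat $d=1$. The general case follows by applying this case to the first coordinate, with the programs obtained inductively from the other coordinates as the given ones.

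Let $G(u)=\eta u$ for $|u|\le1-\varepsilon$. Let $c(x)$ be the nearest midpoint when $x$ is at distance at least $\eta$ from the nodes, interpolated linearly across the nodes. Put $F(x)=(x+c(x))/2$ for $|x|\le1/2$. Extend $G$ and $F$ affinely to bijections of $[-1,1]$. Lemma 1(1) applies to them and to their inverses with $K=1/(\varepsilon\eta)$. Moreover $F^{-1}$ is 2-Lipschitz and $G^{-1}$ is $\eta^{-1}$-Lipschitz.

Let $p_1,\dots,p_4$ be the weighted means of $g$ on the four sampling blocks. The program has three parts.

* Apply $G$, add $p_1$, apply $F$, and subtract $p_2/2$.
* Run the given programs, that of $c$ being placed on $[(c-\eta)/2,(c+\eta)/2]$.
* Add $p_3/2$, apply $F^{-1}$, subtract $p_4$, and apply $G^{-1}$.

Let $|u|\le1-\varepsilon$. Put $x_1=\eta u+p_1$ and $x_2=F(x_1)-p_2/2$, and let $x_3$ be the image of $x_2$ under the middle part. Then

$$|x_1-p|\le\eta,\quad|2x_2-p|\le b,\quad|x_3-x_2|\le\eta,\quad|F^{-1}(x_3+p_3/2)-x_1|\le3\eta. \tag{2.2}$$

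Thus all four translations are applied in $[-1/2,1/2]$, where they are exact.

(1) Here $c(x_1)=c$, so $2x_2=c+\eta(u+\varepsilon_1)$ with $|\varepsilon_1|\le2\varepsilon$. Hence $2x_3=c+\eta v$, where $v=\Phi_c(u+\varepsilon_1)$ and $|v|\le1+\varepsilon$. Since $|p_3+\eta v-p|\le2\eta$, we have $x_3+p_3/2=F(p_3+\eta v)$. Therefore

$$\Phi(u)=G^{-1}(\eta(v+\varepsilon_2)),\qquad|\varepsilon_2|\le2\varepsilon .$$

This differs from $v+\varepsilon_2$ by at most $4\varepsilon$. It follows that $|\Phi(u)-\Psi(u)|\le\|\Phi_c-\Psi\|_\infty+12\varepsilon$. For $1-\varepsilon<|u|\le1$, the monotonicity of $\Phi$ gives the same bound with $3\varepsilon$ added.

(2) By (2.2), $x_2$ can only meet a program with $|c-p|\le2b$. Hence

$$x_3+p_3/2\ge F(x_1)-\eta(\alpha+2\varepsilon)/2 .$$

The Lipschitz bounds for $F^{-1}$ and $G^{-1}$ give $\Phi(u)\ge u-\alpha-4\varepsilon$. Monotonicity extends this to all $u$, with a further loss of $\varepsilon$. ∎

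Given $\delta>0$, call the points of $\delta(\mathbb Z+\frac12)$ *sites*. For $w,x\in R$, let $y^+$ be the least site $\ge\max(w,x-\delta/25)$ and $y^-$ the greatest site $\le\min(w,x+\delta/25)$. Put

$$e_w(x)=\max(y^+-w,\;w-y^-).$$

This differs from $|x-w|$ by at most $\delta$.

**LEMMA 3.** *Let $g$ and $b$ be as above, $\psi:[-1,1]^d\to R$ and $0<\delta\le\rho\le1$. Put $\varepsilon=1/(60d)$ and $\eta=b/(7d+7)$. There is a program, called a round, with $|f_n|\le\delta$. It consists of $O(d^2)$ sampling blocks and $O(d^2)$ other blocks, each of the latter needing gain $O(\log(d/b))$, and it has the following property.*

*Suppose that its sampling blocks are successful and that the number $\theta$ satisfies*

$$|\psi(c)-\theta|\le\rho\quad\text{whenever }|c-Pg|_\infty\le2b. \tag{2.3}$$

*Then the initial and final states $x,x'$ satisfy*

$$e_\theta(x')\le\max\{4\rho,\ e_\theta(x)-\delta\}. \tag{2.4}$$

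*Moreover, if $|w-\theta|\le\rho/2$, then $e_w(x')\le e_w(x)$, and $|X_n-w|\le e_w(x)+3\delta$ throughout the round.*

PROOF. Let $\Psi^-$ fix $\pm1$, send $1/2$ to $-1/2$, and be affine on $[-1,1/2]$ and on $[1/2,1]$. Put $\Psi^+(u)=-\Psi^-(-u)$. Let $\Sigma$ fix $\pm1$ and $\pm1/2$, have slope $1/10$ within $2/5$ of $\pm1/2$, and be affine on the remaining intervals.

Consider the two tilings of $R$ by intervals of length $2\delta$, with centres in $2\delta\mathbb Z$ and in $\delta+2\delta\mathbb Z$. Consider also the $d+1$ grids with $o=ib/(d+1)$, $0\le i\le d$. A coordinate of $p$ spoils at most one grid, so some grid is good.

A round has one *cycle* for each pair of a tiling and a grid. On the tile with centre $y_0$, the cycle runs the program of Lemma 2 with

$$\Phi_c=\Psi^-\ \text{ if }y_0>\psi(c)+2\rho,\qquad\Phi_c=\Psi^+\ \text{ if }y_0<\psi(c)-2\rho,\qquad\Phi_c=\mathrm{id}\ \text{ otherwise},$$

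and then applies $\Sigma$. Every site has the local coordinate $1/2$ in one tiling and $-1/2$ in the other.

Let $y\ge\theta-\rho/2$ be a site. By (2.3), $\Psi^+$ is not used on its tile for $|c-p|_\infty\le2b$. By Lemma 2(2), $\Phi\le\mathrm{id}+1/12$ there. Since $1/25+1/12<2/5$, every cycle preserves the inequality $x\le y+\delta/25$.

If $y>\theta+4\rho$, consider a cycle with a good grid in which $y$ has the coordinate $1/2$. By Lemma 2(1),

$$\Phi(\tfrac12+\tfrac1{25})\le-\tfrac12+\tfrac3{25}+\tfrac14<-\tfrac12+\tfrac25 .$$

This cycle therefore turns $x\le y+\delta/25$ into $x\le y-\delta+\delta/25$.

The symmetric statements hold on the other side, and within a cycle the state moves by at most $2\delta$. All the assertions follow. ∎

In particular, consider any succession of successful rounds with the same $\delta$ and $\theta$, started from $x$. If $|w-\theta|\le\rho/2$ for each of them, then throughout

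$$|X_n-w|\le|x-w|+4\delta. \tag{2.5}$$

## § 3. *R*-case.

An estimator $T_n$ is *based on grouped data* if there is a finite measurable partition of $S$, which may depend on $n$, such that $T_n$ is a function of the cells containing $Z_1,\dots,Z_n$.

**THEOREM 3.1.** *Let $0<a_n\le1$ and $\sum a_n=\infty$. For any family $\mathcal P$ and any $\theta:\mathcal P\to R$, the following are equivalent.*

(i) *Some RM procedure satisfies $X_n\to\theta(P)$ a.s. for every $P\in\mathcal P$.*

(ii) *Some RM procedure satisfies $X_n\to\theta(P)$ in probability for every $P\in\mathcal P$.*

(iii) *Some estimators based on grouped data satisfy $T_n\to\theta(P)$ in probability for every $P\in\mathcal P$.*

(iv) *There are bounded measurable $g_j:S\to R^{d_j}$ and continuous functions $\psi_j$ such that $\psi_j(Pg_j)\to\theta(P)$ for every $P\in\mathcal P$.*

PROOF. Clearly (i) implies (ii).

Assume (ii). By the Arzelà-Ascoli theorem there is a finite measurable partition such that

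$$|f_i(x,z)-f_i(x,z')|\le4^{-n}\qquad(i\le n,\ |x|\le n)$$

whenever $z,z'$ lie in the same cell. Replacing each $Z_i$ by a fixed representative of its cell changes $X_{n+1}$ by at most $2^{-n}$. This gives (iii).

Assume (iii), and put $\zeta(x)=x/(1+|x|)$. Then $\zeta^{-1}(\mathrm E_P\zeta(T_j))$ is a continuous function of the cell probabilities and tends to $\theta(P)$. Composing it with the projection onto the simplex gives (iv).

Assume (iv). After an affine change, $g_j$ takes values in $[0,1/4]^{d_j}$. Stage $j$ of the procedure consists of rounds for $g_j,\psi_j$ with $\delta=\rho=1/j$. By uniform continuity we can choose $b$ so that (2.3) holds for all $P$, with $\theta_j=\psi_j(Pg_j)$ in place of $\theta$.

At the start of the stage, $|X_n-\theta_j|$ has a deterministic bound independent of $P$. By (2.4), a fixed number of successful rounds brings it below $5/j$. By (2.1), the sampling blocks can be made so long that the stage fails with probability at most $2^{-j}$. Almost surely all late stages are successful. During such a stage $j+1$, (2.5) gives

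$$|X_n-\theta_{j+1}|\le9/j+|\theta_j-\theta_{j+1}|\to0 .$$

This proves (i). ∎

**COROLLARY 3.1.1.** *Let $S$ be a separable metric space. Every $\theta:\mathcal P\to[0,\infty)$ which is lower semicontinuous for weak convergence satisfies* (i).

PROOF. Let $g^1,g^2,\dots$ be bounded continuous functions which determine weak convergence. Put $g_j=(g^1,\dots,g^j)$ and

$$\psi_j(p)=\inf_{Q\in\mathcal P}\Big\{\theta(Q)+j\sum_{i\le j}|Qg^i-p^i|\Big\}.$$

Then $\psi_j$ is continuous and $\psi_j(Pg_j)\le\theta(P)$. Near-minimizers $Q_j$ converge weakly to $P$, so (iv) holds. ∎

REMARK. Grouping cannot be omitted from (iii). Let $\mathcal P$ be all laws on $R$ and $\theta(P)=\Pr[Z_1-Z_2\in\mathbb Q]$, which has a consistent U-statistic. Countably many Borel functions have continuous restrictions to a dense $G_\delta$ set $E$, which may be taken invariant under rational translations. Fix $z\in E$. Under (iv), the value of $\theta$ at the equal mixture of the point masses at $z$ and $z'$ would be of the first Baire class in $z'\in E$. But it takes the values $1$ and $1/2$ on dense subsets of $E$, contrary to Baire's theorem.

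We turn to rates of convergence.

**ASSUMPTION I.** For $k=1,2,\dots$ there are measurable $g_k:S\to[0,1/4]^{d_k}$ and $\psi_k\in C^2([-1,1]^{d_k})$ such that

$$|\theta(P)-\psi_k(Pg_k)|\le2^{-k}\qquad\text{for all }P\in\mathcal P .$$

The dimension $d_k$, and the supremum norms of $\psi_k$ and of its partial derivatives of orders one and two, are at most $2^{o(k)}$.

**ASSUMPTION II.** For each $P\in\mathcal P$, the functions $\varphi_k=\nabla\psi_k(Pg_k)\cdot(g_k-Pg_k)$ converge in $L^2(P)$ to a function $\varphi_P$.

Both assumptions hold for a $C^2$ function of finitely many bounded means. Infinite dimensional examples are given in § 5.

Deciding the direction of $\theta$ to high accuracy costs more gain than deciding it roughly. To lose nothing in (1.3), we use all accuracies together.

**LEMMA 4.** *Let Assumption I hold. Let $B_1<B_2<\cdots$ be blocks such that $B_j$ has gain at least $A_j$, where $0<A_j\le2^j$, and $a_n\le\bar a_j$ on $B_j$. Let $0<\delta_j\le\rho_j\le\beta_j$, with $\rho_j$ a power of 2. Suppose that, for some $0<\iota\le1/4$,*

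$$\sum A_j\delta_j=\infty,\qquad\beta_{j-1}+\beta_j=o(\min\{1,A_j\delta_j\}^2),\qquad j\bar a_j\rho_j^{-1-\iota}=o(A_j\delta_j). \tag{3.1}$$

*Then for large $j$ one can place in $B_j$ a succession of rounds, with $\delta=\delta_j$ and $\rho\ge\rho_j$, satisfying* (2.3) *for $\theta=\theta(P)$ and having the following property. If the state moves by at most $\beta_j$ between $B_j$ and $B_{j+1}$, then almost surely, for all large $j$, these rounds are successful and end within $9\rho_j$ of $\theta(P)$.*

PROOF. We omit the index $j$ where possible, and write $\rho_j=2^{-K}$. Put $v=\min\{1,c_0A\delta\}$, where $c_0>0$ is a small constant. For $k=0,\dots,K$ in turn, run

$$R_k=\big\lceil\delta^{-1}\min\{4\cdot2^{-k},\ v2^{-k/2}\}\big\rceil$$

rounds with $\rho=2^{-k}$, using $g_{k+1}$ and $\psi_{k+1}$. By Assumption I, (2.3) holds with some $b\ge2^{-k-o(k)}$.

End each sampling block as soon as its gain reaches $1+j\bar a(\varepsilon\eta)^{-2}$. A round of level $k$ then needs gain at most $C2^{\iota k}(1+j\bar a4^k)$. The total gain is at most

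$$C\big(v/\delta+\rho_j^{-\iota}+j\bar a\,\delta^{-1}\rho_j^{-1-\iota}\big).$$

The second condition in (3.1) implies $\rho_j^{-1/2}=o(A)$. Hence the total is at most $A$ for small $c_0$ and large $j$. There are at most $2^j$ sampling blocks, each failing with probability at most $2e^{-j}$. So almost surely all late ones are successful.

Let $e,e'$ be the values of $e_\theta$ at the two ends of $B_j$. We claim that

$$e'\le8\rho_j,\qquad\text{or else}\qquad e>v^2/4\ \text{ and }\ e'\le e-\tfrac v8\min(1,\sqrt e). \tag{3.2}$$

Suppose first that $e\le v^2/4$, and let $k_0$ be the least $k$ with $2^{-k}\le v^2/16$. Then $e\le8\cdot2^{-k_0}$. By (2.4), each level $k\ge k_0$ turns the bound $8\cdot2^{-k}$ into $4\cdot2^{-k}$. Thus $e'\le4\rho_j$, and this also holds if $k_0>K$.

Suppose next that $e>v^2/4$, and let $k\ge0$ be least with $2^{-k}\le e/8$. If $k>K$, then $e'\le e<8\rho_j$. Otherwise $e'\le\max(e/2,e-R_k\delta)$. Since $2^{-k}\ge\min(1,e/16)$ and $e\ge v\sqrt e/2$, we obtain (3.2).

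Let $D_j$ be the distance from $\theta$ at the start of $B_j$. In the second alternative of (3.2) the decrement is at least $v_j^2/16$, while $\delta_j+\beta_j=o(v_j^2)$. Hence

$$D_{j+1}\le D_j-\tfrac{v_j}9\min(1,\sqrt{D_j}),$$

and $D_j+\sqrt{D_j}$ falls by at least $v_j/18$. Since $\sum v_j=\infty$, the first alternative occurs infinitely often.

If it occurs at a large index $j-1$, then at index $j$ we have $e\le9\rho_{j-1}+\beta_{j-1}+\delta_j\le v_j^2/4$, so it occurs again. This completes the proof. ∎

**THEOREM 3.2.** *Let Assumption I hold, let $a_n$ and $r_n\to0$ be nonincreasing, and put $t_n=a_1+\dots+a_n$. Suppose that, for large $n$, $t_n^{3/2}r_n$ is nondecreasing and $r_n\ge n^{-\alpha}$ with some $\alpha<1/2$. If $\sum a_nr_n=\infty$, there is an RM procedure such that*

$$X_n-\theta(P)=O(r_n)\quad a.s.\qquad\text{for every }P\in\mathcal P .$$

PROOF. Let $n_j$ be the first $n$ with $t_n\ge2^j$. Put $B_j=[n_j,n_{j+1})$ and $A_j=2^{j-1}$. Let $\delta_j=\rho_j=\beta_j$ be a power of 2 within a factor 2 of $r_{n_j}$.

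On $B_j$, $r_n$ is comparable with $\rho_j$ and with $\rho_{j-1}$. Also $\rho_j\ge c2^{-3j/2}$ for a constant $c>0$. This gives the first two conditions in (3.1). The third holds if $\alpha(2+\iota)<1$, because $a_{n_j}\le(2^j+1)/n_j$ and $j\le\log_2n_j$.

By Lemma 4 and (2.5), almost surely $|X_n-\theta|\le9\rho_{j-1}+4\rho_j$ on $B_j$ for all large $j$. ∎

**THEOREM 3.3.** *Let Assumptions I and II hold. Let $a_n$ be nonincreasing, with $a_n\ge n^{-2/3}$ for large $n$. If $\sum a_n/\sqrt n=\infty$, there is an RM procedure such that, for every $P\in\mathcal P$, $X_n\to\theta(P)$ a.s. and*

$$X_n=\theta(P)+\frac1n\sum_{i=1}^n\varphi_P(Z_i)+o_P(n^{-1/2}). \tag{3.3}$$

REMARK. Thus $X_n$ is asymptotically efficient whenever $\varphi_P$ is the efficient influence function of the model. No averaging or decoding of the iterates is involved.

PROOF. We alternate the rounds of Lemma 4 with cycles which imitate the updating of a sample mean.

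*Step 1. Construction.* Epoch $j$ is $[m,2m)$, where $m=2^j$. All statements below concern large $j$, and constants do not depend on $j$. Lower the gains in the epoch to $a=a_{2m}$. Since $\sum_j2^{j/2}a_{2^{j+1}}=\infty$, there are $\kappa_j\to0$ with $\kappa_j\ge1/j$ and

$$\sum_j\kappa_j^2\,2^{j/2}a_{2^{j+1}}=\infty .$$

On the first $\lceil\kappa_jm\rceil$ times of the epoch use Lemma 4, with

$$A_j=\kappa_jma,\qquad\delta_j=\kappa_jm^{-1/2},\qquad\rho_j\asymp m^{-0.49},\qquad\beta_j=m^{-0.4},\qquad\iota=0.01 .$$

Since $A_j\delta_j=\kappa_j^2m^{1/2}a\ge m^{-1/6-o(1)}$, the conditions (3.1) hold.

For the rest of the epoch use $g=g_j$, $\psi=\psi_j$ and $d=d_j\le m^{o(1)}$. Put

$$\omega=\lceil m^{1/1000}\rceil,\quad J=\omega^6,\quad N=\omega^{30},\quad\lambda=\frac1{\omega\sqrt m},\quad b=m^{-0.3},\quad\varepsilon=\frac1N,\quad\eta=\frac b{7N}.$$

Run $N$ cycles. Each has $8d+2$ auxiliary blocks of length $\lfloor m/N^2\rfloor$ and one *main block*. The main blocks have a common length $\ell$, taken as large as possible, so that $N\ell/m\to1$. An auxiliary block has gain at least $m^{1/4}$, which suffices for every use of Lemma 1 below.

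Let $\nu_i$ be the total length of the main blocks up to and including cycle $i$, counting earlier epochs. Then $m/2\le\nu_i\le2m$, and $\gamma_i=\ell/\nu_i\le2/N$.

Choose a $C^2$ function $\chi$ with values in $[0,1]$, equal to 1 for $|u|\le1-2/\omega$ and to 0 for $|u|\ge1-1/\omega$, with $|\chi'|\le C\omega$ and $|\chi''|\le C\omega^2$. Put

$$\Gamma(u)=\frac1m\int_0^u\frac{dt}{\chi(t)+\varepsilon}\qquad(|u|\le1-\varepsilon),$$

and extend $\Gamma$ affinely to a bijection of $[-1,1]$.

Cycle $i$ uses the grid with $o=ib/N$, and tiles of length $2\lambda$ with centres in $\lambda(2\mathbb Z+2i/J)$. On each tile with centre $|y|\le\|\psi\|_\infty+1$ we place the program of Lemma 2. Its $c$-th given program applies $\Gamma$, adds $W/m$, and applies $\Gamma^{-1}$. Here

$$W=\gamma_i\lambda^{-1}\{\psi(c)+\nabla\psi(c)\cdot(\bar g-c)-y\},$$

and $\bar g$ is the mean of $g$ on the main block. Lemma 1(2) applies, since $W/m$ is the mean of a function bounded by $1/4$.

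The $N$ cycles move the state by at most $2N\lambda\le\beta_j$, so the conclusion of Lemma 4 holds.

*Step 2. One cycle.* Fix $P$. By (2.1) and the Borel-Cantelli lemma, we may suppose that all sampling blocks are successful, and that $|\bar g-Pg|_\infty\le j\ell^{-1/2}$ on each main block. At most $d$ cycles have a grid which is not good. Call these cycles *bad*.

If $|W|\le1$ and $|u|\le1-2\varepsilon$, then $\Phi_c(u)$ is the position at time $W$ of the solution of $\dot u=\chi(u)+\varepsilon$ started from $u$. For $|W|\le2\omega^{-13}$, Taylor's formula, together with monotonicity near $\pm1$, gives

$$\|\Phi_c-(\mathrm{id}+W\chi+\tfrac12W^2\chi\chi')\|_\infty\le C/N .$$

The map in parentheses is 3-Lipschitz.

Let $x_i$ be the state after cycle $i$, and $u_i$ the local coordinate of $x_{i-1}$ in the tiling of cycle $i$. Let $\xi_i$ be the mean of $\varphi_j$ on the main block of that cycle. Put

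$$V_i=\gamma_i(\xi_i+\theta-x_{i-1})/\lambda,\qquad s=(\omega N/m)^{1/2}.$$

We have $|\xi_i|\le m^{o(1)}(N/m)^{1/2}$. If $|x_{i-1}-\theta|\le s$, then $|V_i|\le\omega^{-13}$. For the point $c$ nearest to $Pg$,

$$\psi(c)+\nabla\psi(c)\cdot(\bar g-c)=\theta+\xi_i+O(m^{-0.6+o(1)}),$$

so that $W=V_i+O(1/N)$. By Lemma 2(1), a cycle which is not bad then satisfies

$$x_i-x_{i-1}=\lambda\{V_i\chi(u_i)+\tfrac12V_i^2\chi\chi'(u_i)+O(d/N)\}. \tag{3.4}$$

In particular, it moves the state by at most $4N^{-1}(|\xi_i|+|x_{i-1}-\theta|)+C\lambda d/N$. A bad cycle moves it by at most $2\lambda$. Induction and the discrete Gronwall inequality yield

$$|x_i-\theta|\le e^4(9\rho_j+4\max_k|\xi_k|+Cd\lambda)\le s\qquad(0\le i\le N).$$

Thus (3.4) holds for all cycles which are not bad.

*Step 3. Averaging over the tilings.* Divide the cycles into consecutive groups of $J$. In a group without bad cycles, $x_i/\lambda$ varies by at most $2J\omega^{-13}\le1/J$. Hence, modulo 2, the $u_i$ lie within $1/J$ of $J$ equally spaced points. Comparing sums with integrals, and using $\int\chi\chi'=0$, we find for such a group

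$$\sum(1-\chi(u_i))\le CJ/\omega,\qquad\Big|\sum\chi\chi'(u_i)\Big|\le C\omega^2. \tag{3.5}$$

Since at most $d$ groups contain a bad cycle,

$$\sum_{i\le N}(1-\chi(u_i))\le CN/\omega. \tag{3.6}$$

*Step 4. Comparison with a sample mean.* Let $L_i-\theta$ be the mean, over all main blocks up to cycle $i$, of $\varphi_{j'}(Z_n)$, where $j'$ is the epoch of $n$. By Kolmogorov's inequality and the Borel-Cantelli lemma, we may suppose that $|L_i-\theta|\le jm^{-1/2}$ for $0\le i\le N$.

Put $D_i=\nu_i(x_i-L_i)$ and $D_j^*=\max_{0\le i\le N}|D_i|$. Then $D_i-D_{i-1}=\nu_i(x_i-x_{i-1}-\lambda V_i)$. By (3.4),

$$D_i-D_{i-1}=\ell(\chi(u_i)-1)\xi_i+\ell(\chi(u_i)-1)(\theta-x_{i-1})+\tfrac\lambda2\chi\chi'(u_i)\,\nu_iV_i^2+\Delta_i, \tag{3.7}$$

where $\sum|\Delta_i|\le Cdm\lambda$, the bad cycles included. We bound the partial sums of the first three terms.

The first terms are martingale differences. Stopped before (3.6) is violated, their sum has variance at most $Cm/\omega$. Its maximal modulus therefore exceeds $m^{1/2}\omega^{-1/4}$ with probability at most $C\omega^{-1/2}$, which is summable in $j$.

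By (3.6), the second terms contribute at most $C\omega^{-1}(D_j^*+jm^{1/2})$.

For the third terms, the conditional expectation of $\nu_iV_i^2$ given the data before cycle $i$ is

$$q_i=\ell^2\nu_i^{-1}\lambda^{-2}\{P\varphi_j^2/\ell+(x_{i-1}-\theta)^2\}\le Cm\omega^{-27}.$$

Within a group without bad cycles, $q_i$ varies by at most $Cm\omega^{-27}/J$. By (3.5), such a group contributes at most $Cm\omega^{-25}$ to $\sum\chi\chi'(u_i)q_i$. There are $\omega^{24}$ groups. The bad groups and one incomplete group contribute at most $CdJm\omega^{-26}$. So all partial sums of $\chi\chi'(u_i)q_i$ are $O(m)$.

Since $\mathrm E\xi_i^4\le m^{o(1)}\ell^{-2}$, the martingale $\sum\chi\chi'(u_i)(\nu_iV_i^2-q_i)$, stopped when $|x_i-\theta|>s$, has variance at most $Cm^2\omega^{-20}$. Almost surely it too is $O(m)$ in all late epochs. The third terms thus contribute $O(m\lambda)$.

Collecting these bounds, we have almost surely, for large $j$,

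$$D_j^*\le|D_0|+C\omega^{-1}D_j^*+Cm^{1/2}\omega^{-1/4}.$$

*Step 5. Conclusion.* Since $|L_0-\theta|\le\rho_j/2$, (2.5) applies with $w=L_0$ to the rounds at the start of the epoch. It gives $|D_0|\le D_{j-1}^*+4m\delta_j$. Hence

$$D_j^*\le(1+o(1))D_{j-1}^*+o(2^{j/2}),$$

and so $D_j^*=o(2^{j/2})$ a.s.

Let $L(n)$ be the value of $L$ at the last cycle completed before time $n$. By (2.5), and since a cycle moves the state by at most $2\lambda$, we obtain $X_n-L(n)=o(n^{-1/2})$ a.s. In particular $X_n\to\theta$ a.s. Finally, $L(n)$ uses all but $o(n)$ of the first $n$ observations, and $\varphi_j\to\varphi_P$ in $L^2(P)$. This proves (3.3). ∎

The divergence conditions in the last two theorems cannot be weakened.

**THEOREM 3.4.** *Suppose that $\mathcal P$ contains $P_s=(1-s)Q_0+sQ_1$ for $0<s<1$, and that $\vartheta(s)=\theta(P_s)$ is continuous and not monotone. Let $a_n$ and $r_n\to0$ be nonincreasing, with $r_n\ge n^{-1/2}$ for large $n$. If an RM procedure satisfies $X_n-\vartheta(s)=O_{P_s}(r_n)$ for every $s$, then $\sum a_nr_n=\infty$.*

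PROOF. Suppose that $\sum a_nr_n<\infty$. Then $na_nr_n\to0$, and so $a_n=o(r_n)$. From some point on, divide time into blocks $[n_k,n_{k+1})$ with gains between $\Lambda/2$ and $\Lambda=10^{-3}$. By monotonicity, $\sum r_{n_k}<\infty$.

For $n$ in block $k$ put

$$U_n(x)=\sum_{i=n_k}^na_if_i(x,Z_i),\qquad U^*=\max_n|U_n(x)|,\qquad\sigma_k(x,s)=\max_n\big(\mathrm E_sU_n(x)^2\big)^{1/2}.$$

Doob's inequality gives $\|U^*\|_2\le3\sigma_k$. With $Y_n=X_n-x$, the Lipschitz condition gives

$$\max_{n_k\le n\le n_{k+1}}|Y_n|\le2(|Y_{n_k}|+U^*),\qquad|U_n(x)|\le|Y_{n+1}|+2|Y_{n_k}|+2\Lambda U^*. \tag{3.8}$$

We first show that

$$\sigma_k(\vartheta(s),s)=O(r_{n_k})\qquad\text{for each }s. \tag{3.9}$$

Take $x=\vartheta(s)$, and $n$ attaining $\sigma=\sigma_k(x,s)$. We may suppose that $\sigma\ge a_{n_k}$. The centred summands of $U_n$ are then bounded by $2\sigma$, so $\|U_n\|_4\le(1+7^{1/4})\sigma\le3\sigma$. By the Paley-Zygmund and Chebyshev inequalities,

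$$\Pr[\,|U_n|\ge\sigma/2\,]\ge\frac1{144},\qquad\Pr[\,2\Lambda U^*>\sigma/4\,]\le576\Lambda^2<\frac1{288}.$$

By (3.8), $|Y_{n+1}|+2|Y_{n_k}|\ge\sigma/4$ with probability at least $1/288$. The assumed tightness now implies (3.9).

Since $\vartheta$ is continuous and not monotone, there are a point $s^*$ and a nondegenerate compact interval $I\not\ni\vartheta(s^*)$ with the following property. Every $x\in I$ equals $\vartheta(s')=\vartheta(s'')$ for some $s'<s^*<s''$.

The mean of $U_n(x)$ is affine in $s$. Also $P_{s^*}\le CP_{s'}$, so the variance of each summand under $P_{s^*}$ is at most $C$ times its variance under $P_{s'}$. Hence (3.9) gives $\sigma_k(x,s^*)=O(r_{n_k})$ for every $x\in I$.

The functions $\sigma_k(\cdot,s^*)$ are continuous. By Baire's theorem there are an open interval $I'\subset I$ and a constant $C$ such that $\sigma_k(x,s^*)\le Cr_{n_k}$ for all $k$ and all $x\in I'$. Applying (3.8) with $x=X_{n_k}$, we obtain

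$$\mathrm E_{s^*}\big[\,|X_{n_{k+1}}-X_{n_k}|\ \big|\ X_{n_k}\big]\le6Cr_{n_k}\qquad\text{when }X_{n_k}\in I'.$$

Take $k$ large. If $X_{n_k}$ lies in the middle third of $I'$, then by Markov's inequality all later $X_{n_l}$ stay in $I'$ with conditional $P_{s^*}$-probability at least $1/2$.

The event that $X_{n_k}$ lies in the middle third has positive probability under a law $P_s$ for which $\vartheta(s)$ is the midpoint of $I'$. It involves finitely many observations, and $P_s$ is equivalent to $P_{s^*}$. So it has positive probability under $P_{s^*}$ as well. This contradicts the convergence in probability of $X_n$ to $\vartheta(s^*)\notin I$. ∎

**COROLLARY 3.4.1.** *Let Assumption I hold, and suppose that $\theta$ is not monotone along some open segment of mixtures in $\mathcal P$.*

(1) *Let $a_n$ and $r_n$ satisfy the regularity conditions of Theorem 3.2. An RM procedure attaining the rate $r_n$ at every $P$, almost surely or in probability, exists if and only if $\sum a_nr_n=\infty$.*

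(2) *Let Assumption II hold also, and let $a_n$ be nonincreasing and regularly varying. An RM procedure which is $\sqrt n$-consistent at every $P$ exists if and only if $\sum a_n/\sqrt n=\infty$. In that case it can be chosen to satisfy* (3.3).

PROOF. By Assumption I, $\theta$ is continuous along segments. A regularly varying sequence with $\sum a_n/\sqrt n=\infty$ has index at least $-1/2$, and so eventually exceeds $n^{-2/3}$. Apply Theorems 3.2 to 3.4. ∎

## § 4. *H*-case.

Let $H$ be a real separable Hilbert space. An RM procedure in $H$ is defined by (1.1) and (1.2), with the norm in place of the absolute value.

**THEOREM 4.1.** *Let $0<a_n\le1$, $\sum a_n=\infty$ and $\theta:\mathcal P\to H$. If $\theta$ has a norm consistent estimator based on grouped data, there is an RM procedure in $H$ such that*

$$\|X_n-\theta(P)\|\to0\quad a.s.\qquad\text{for every }P\in\mathcal P .$$

*If $H$ is finite dimensional, the converse holds.*

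PROOF. Using $\zeta(x)=x/(1+\|x\|)$, we obtain condition (iv) of Theorem 3.1 as before, with continuous $H$-valued functions $\psi_j$. Fix an orthonormal basis. The image of a cube under $\psi_j$ is compact. At the cost of an error $1/j$, we may therefore suppose that $\psi_j$ has only its first $k_j$ coordinates nonzero, with $k_j$ nondecreasing.

In stage $j$, run the rounds of Theorem 3.1 simultaneously in these coordinates, on the same blocks, with $\delta=\rho=1/(jk_j)$. Each $f_n$ acts coordinatewise, so it is 1-Lipschitz, and its norm is at most $\delta\sqrt{k_j}\le1$.

A successful stage ends within $5/j$ of $\theta_j=\psi_j(Pg_j)$ in norm. If the next stage is successful, (2.5) gives throughout it

$$\|X_n-\theta_{j+1}\|\le9/j+\|\theta_j-\theta_{j+1}\| .$$

The Borel-Cantelli lemma completes the proof of convergence. In finite dimension, the Arzelà-Ascoli argument of Theorem 3.1 proves the converse. ∎

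REMARK. Theorems 3.2 and 3.3 extend coordinatewise to finite dimensional $H$, since the functions $f_n$ constructed there tend to zero uniformly.

## § 5. Applications.

(1) *The variance.* Let $\mathcal P$ be all laws on $[0,1]$, and let $\theta(P)$ be the variance. Assumptions I and II hold with $\varphi_P(z)=(z-\mathrm EZ_1)^2-\theta(P)$. Along the Bernoulli laws the parameter is $s(1-s)$, which is not monotone. The following table therefore holds for every $\epsilon>0$.

| Gains, for large $n$ | Attained by some RM procedure at every $P$ | Attained by no RM procedure at every $P$ |
|---|---|---|
| $1/n$ | $O(1/\log n)$ a.s. | $O_P((\log n)^{-1-\epsilon})$ |
| $n^{-\gamma}$, $\frac12<\gamma<1$ | $O(n^{\gamma-1}/\log n)$ a.s. | $O_P(n^{\gamma-1}(\log n)^{-1-\epsilon})$ |
| $n^{-1/2}(\log n)^{-1-\epsilon}$ | $O(n^{-\alpha})$ a.s., for any given $0<\alpha<\frac12$ | $O_P(n^{-1/2})$ |
| $n^{-1/2}(\log n)^{-1}$ | the sample variance $+\,o_P(n^{-1/2})$ | |

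All four gain sequences satisfy the classical conditions $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

(2) *Functionals of a density.* Let $\mathcal P$ consist of the densities $p$ on the circle with $p\ge c>0$ and $\|p^{(i)}\|_\infty\le C_i$ for all $i\ge0$, and suppose that it contains a nonconstant density. Let $\theta=-\int p\log p$.

The Fourier partial sums $p_D$ satisfy $\|p_D-p\|_\infty=O(D^{-q})$ for every $q$, uniformly on $\mathcal P$. Choose a compactly supported $C^2$ function $h$ which equals $-x\log x$ near $[c,C_0]$. Then $\int h(p_D)$ is a function of $2D$ trigonometric moments, with bounded partial derivatives of orders one and two. It approximates $\theta$ within $2^{-k}$ for some $D=2^{o(k)}$.

Its linearization is the centred $D$-th Fourier sum of $h'(p_D)$, which tends to $-\log p-\theta$ in $L^2(P)$. So Assumptions I and II hold. By strict concavity, $\theta$ is not monotone between a density and a different translate of it.

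Corollary 3.4.1 therefore applies. With $a_n=n^{-1/2}/\log(n+2)$, a scalar RM procedure estimates the entropy with asymptotic variance $\mathrm{Var}(\log p(Z_1))/n$.

(3) *Pattern classification.* Let the observations be pairs $(Z,\Theta)$, with $Z\in R^q$ and $\Theta=\pm1$, and let $\mathcal P$ be all their laws. The Bayes risk $R^*$ satisfies

$$1-2R^*(P)=\sup\{\mathrm E[\Theta h(Z)]:h\text{ continuous},\ |h|\le1\}.$$

The right side is nonnegative and weakly lower semicontinuous. By Corollary 3.1.1 and Theorem 3.1, for any gains with $0<a_n\le1$ and $\sum a_n=\infty$, one scalar RM procedure converges almost surely to the Bayes risk under every distribution.
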